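# EQUIVALENCE OF POSITIVE MODELS ON INFINITE CHAIN GRAPHS: PERCOLATION AND ENDS

Claude

*Autonomous unpublished manuscript*

Two finite chain graphs define the same factorisation model iff they have the same underlying graph and complexes. We show that this criterion fails for infinite graphs and determine what replaces it. The variables are finite-valued and the measures strictly positive. The graphs are countable, locally finite and *tame*, which holds whenever their nodes can be arranged in a chain of blocks indexed by integers. For bounded degree and uniformly positive measures, one further invariant is needed and suffices: the components on which Bernoulli percolation occurs, taken with their parents and up to non-percolating sets. Without uniformity, its role is taken by infinite components and infinite pasts. In particular, feasible merging preserves the model iff the lower component does not percolate (in the first case) or is finite (in the second). For graphs without an infinite past, we also give a sound and complete criterion for the conditional independences implied by factorisation.

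*Keywords:* chain graph, factorisation equivalence, feasible merging components, Gibbs measure, percolation, global Markov property

*AMS Subject Classification:* 62H22, 60K35, 60G60, 05C63

## 1. INTRODUCTION

Chain graphs were introduced by Lauritzen and Wermuth [10] as a common frame for Markov fields and Bayesian networks. A basic question is when two graphs define the same statistical model, because the answer says which arrows carry statistical meaning. Verma and Pearl [19] answered it for acyclic directed graphs and Frydenberg [4] for chain graphs: the graphs must share the underlying graph and the complexes. Studený, Roverato and Štěpánová [17] proved that the same criterion governs *factorisation equivalence*, using the operation of *feasible merging components* from [16]. Peña [15] applied that operation to the inclusion of models, and equivalence has since been studied for much wider classes of finite mixed graphs; see, for example, [12].

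Many systems described by chain graphs are naturally infinite, for instance time series [2], lattice systems and limits of large networks of interacting units [18]. In the undirected case one is then dealing with Gibbs measures [5], and the finite theory is known not to carry over. A Markov field on an infinite tree need not be a Markov chain [5, 20]. The local Markov property need not imply the global one [8]; conditions on the measure that restore such implications are given in [13]. Häggström [7] showed that a graph of bounded degree admits a phase transition of a Markov field with bounded interactions iff its critical percolation probability is less than one. As far as we know, the equivalence problem has not been solved for infinite graphs, even acyclic directed ones.

Here is what can go wrong. Attach a node $a$ to the origin of the lattice $\mathbb Z^2$, once by a line and once by an arrow out of $a$. Neither graph has a complex. In the second model, the value at $a$ may select the phase of an Ising model on the lattice. In the first it cannot, since $a$ is independent of the lattice given the origin. So the arrow has a statistical meaning, although all finite configurations have positive probability.

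In this paper we find all effects of this kind, for strictly positive measures on locally finite tame graphs. The main result is Theorem 12.

- For bounded degree and uniformly positive measures, two graphs define the same model iff they have the same underlying graph, the same complexes, and the same percolating components with the same parents. Components are compared up to non-percolating sets.
- For arbitrary strictly positive measures, one compares instead the infinite components that have a parent or several ends, together with certain paths coming from the infinite past.

The second result, Theorem 6, concerns graphs without an infinite past. It describes exactly the conditional independence statements that factorisation implies. Measures with structural zeros are not treated.

### 1.1. Structure of the paper

Section 2 recalls the finite theory and defines the models. Section 3 gives the independence criterion. In Section 4 we describe how the components of a graph sit inside those of a larger graph with the same complexes. Section 5 contains the characterisation of equivalence and Section 6 its consequences. Three longer proofs are in the Appendix.

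Theorem 1 collects known results. Lemmas 2 and 3 adapt the two halves of Häggström's dichotomy [7], the first of which rests on [1]. The idea of mixing phases to destroy an independence is classical [5]. The tree in Lemma 9 comes from feasible merging [16, 17]. We believe that Theorem 6, Corollary 7 and the results of Sections 5 and 6 are new.

## 2. BASIC CONCEPTS

### 2.1. Graphical concepts

We follow the terminology of [17], but the set of nodes $N$ is countable. All graphs are *locally finite*: each node is adjacent to finitely many others. A *chain graph* is a graph with lines and arrows that has no semi-directed cycle. Its *components*, the maximal sets connected by lines, may be infinite.

The parents, neighbours, ancestors and descendants of $Q\subseteq N$ are denoted by $\mathrm{pa}(Q)$, $\mathrm{ne}(Q)$, $\mathrm{an}(Q)$ and $\mathrm{ds}(Q)$. Descending paths may use lines, and $Q\subseteq \mathrm{an}(Q)\cap\mathrm{ds}(Q)$. We put
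$$\mathrm{nd}(Q)=N\setminus \mathrm{ds}(Q),\qquad \mathrm{bd}(Q)=(\mathrm{pa}(Q)\cup \mathrm{ne}(Q))\setminus Q .$$
A set $T$ is *ancestral* if $\mathrm{an}(T)=T$. A *complex* is an induced subgraph $a\to c_1-\dots-c_s\leftarrow b$, $s\ge1$. Two chain graphs will be called *LWF equivalent* if they have the same underlying graph and complexes. We write $J\ge G$ if they have the same underlying graph and every arrow of $J$ is an arrow of $G$.

A triplet $\langle A,B|S\rangle$ of disjoint sets is *represented* in $G$ if $S$ separates $A$ from $B$ in the *moral graph* of $G_T$, where $T=\mathrm{an}(A\cup B\cup S)$. This graph is obtained by joining any two parents of a component of $G_T$ and dropping directions.

The *pieces* of a set $Q$ are the connectivity components of the underlying graph restricted to $Q$. A *ray* is a sequence $v_1,v_2,\dots$ of distinct nodes in which consecutive nodes are adjacent. It is *chordless* if no other two of its nodes are adjacent.

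A *regress* is a ray such that $v_{n+1}\to v_n$ or $v_{n+1}-v_n$ for each $n$, with infinitely many arrows. Thus, it is a path arriving from the infinite past. A chain graph is *well-founded* if it has no regress. It is *tame* if no regress lies in $\mathrm{ds}(a)$ for a node $a$.

Suppose that the nodes can be given integer times, constant along lines and increasing along arrows. Then the graph is tame, and it is well-founded if the times are bounded below.

### 2.2. Finite chain graphs

Each node $i$ carries a variable $X_i$ with values in a finite set $\mathsf X_i$, $|\mathsf X_i|\ge2$. A measure is *Markovian* if it satisfies all represented independence statements.

**Theorem 1.** Let $N$ be finite, and consider strictly positive measures on a prescribed sample space.

(a) [4, 9] The following are equivalent for a chain graph.

- The measure is Markovian.
- Its density is the product of the conditional densities of components given their parents, and each of these is a product of positive factors on complete sets of the closure graph (the graph on $C\cup\mathrm{pa}(C)$ with $\mathrm{pa}(C)$ made complete).
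- For an ordered partition of $N$ into blocks, with lines inside blocks and arrows pointing to later blocks, each node $v$ is independent of the other nodes of its own and earlier blocks given $\mathrm{bd}(v)$.

(b) [4] Two chain graphs have the same Markovian measures iff they are LWF equivalent. Every LWF equivalence class has a largest member.

(c) [14] A triplet that is not represented is violated by some Markovian measure.

### 2.3. Factorisation with respect to an infinite graph

For a probability measure $P$ on $\prod_{i\in N}\mathsf X_i$, we write $A\perp B\mid S$ if $X_A$ and $X_B$ are conditionally independent given $X_S$. The sets may be infinite or overlap. The semi-graphoid rules remain valid. By martingale convergence, we also have the *limit rule*: if $A_n\perp B_n\mid S_n$ for all $n$ and these sets increase to $A,B,S$, then $A\perp B\mid S$.

We work in two settings in parallel. Each has its class of admissible measures and its notion of a *large* set of nodes.

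- **The uniform setting.** Degrees are at most $\Delta<\infty$ and the sizes $|\mathsf X_i|$ are bounded. A measure is *admissible* if there is $\varepsilon>0$ with $P(X_\Lambda=x_\Lambda)\ge\varepsilon^{|\Lambda|}$ for all finite $\Lambda$ and all $x_\Lambda$. A set is *large* if it *percolates*: for some $p<1$, when nodes are declared open independently with probability $p$, it contains an open ray with positive probability.
- **The general setting.** A measure is *admissible* if $P(X_\Lambda=x_\Lambda)>0$ for all finite $\Lambda$ and all $x_\Lambda$. A set is *large* if it contains a ray.

Statements hold in both settings unless we say otherwise. A set that is not large is *small*. Subsets of small sets are small, a set is large iff one of its pieces is, and adding or removing finitely many nodes does not affect largeness.

**Definition 1.** The model $\mathcal F(G)$ of a chain graph $G$ consists of the admissible measures such that, for every component $C$ and every $v\in C$,

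- (F1) $C\perp \mathrm{nd}(C)\mid \mathrm{pa}(C)$,
- (F2) $v\perp (C\cup \mathrm{pa}(C))\setminus\{v\}\mid \mathrm{bd}(v)$.

Chain graphs $G$ and $H$ are *factorisation equivalent* if $\mathcal F(G)=\mathcal F(H)$.

Condition (F1) is component-wise factorisation, in the form (MC) of [17, Corollary 11]. Condition (F2) is the Gibbsian form of clique-wise factorisation. For finite $N$ we get the measures of Theorem 1(a). For a connected undirected graph we get positive Markov fields, and for an acyclic directed graph the usual local Markov property. The two conditions together give
$$v\perp (C\cup\mathrm{nd}(C))\setminus\{v\}\mid \mathrm{bd}(v). \tag{1}$$
Given (1), admissibility in the uniform setting just says that the probabilities $P(x_v\mid x_{\mathrm{bd}(v)})$ are bounded away from zero.

### 2.4. Uniqueness and coexistence of phases

**Lemma 2.** If $P\in\mathcal F(G)$ and $Q$ is a small subset of a component $C$, then $Q\perp (C\cup\mathrm{nd}(C))\setminus Q\mid \mathrm{bd}(Q)$.

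*Proof.* For finite $Q$, this follows from (1), the intersection property of positive finite marginals, and the limit rule. In the general setting all pieces of $Q$ are finite, so we apply the finite case to unions of finitely many pieces and pass to the limit.

In the uniform setting, fix the values on $\mathrm{bd}(Q)$. The laws $P(x_\Lambda\mid x_{\mathrm{bd}(\Lambda)})$, for finite $\Lambda\subseteq Q$, then form a Markov specification on $Q$. Any two of its conditional laws at a single node are within total variation distance $p=1-\varepsilon^{\Delta+1}$.

Let $\Lambda_0\subseteq\Lambda$. Let $\eta(\Lambda)$ be the probability that, in percolation with parameter $p$, an open path in $\Lambda$ joins $\Lambda_0$ to a node adjacent to $Q\setminus\Lambda$. The disagreement percolation bound [1] says that changing the values on $Q\setminus\Lambda$ changes the law of $X_{\Lambda_0}$ by at most $\eta(\Lambda)$ in total variation. So the law of $X_{\Lambda_0}$ given the variables in $(C\cup\mathrm{nd}(C))\setminus Q$ is within $\eta(\Lambda)$ of a function of $X_{\mathrm{bd}(Q)}$. Since $Q$ is small, $\eta(\Lambda)\to0$ as $\Lambda$ increases to $Q$. □

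All our counter-examples will be built from *spins* $s_i=\pm1$. To transfer them to the prescribed sample spaces, fix maps of $\mathsf X_i$ onto $\{\pm1\}$ and draw each $X_i$, independently and uniformly, from the fibre of $s_i$. This preserves admissibility, conditional independence and conditional dependence.

**Lemma 3.** Let $Q$ be a large subset of a component, consisting of one piece. Let $y\in Q$ and $0<m_0<1$. There are admissible laws $\mu^+,\mu^-$ of spins on $Q$ with the same single-node conditional probabilities, depending only on neighbours in $Q$, such that $s_y$ has mean $\pm m$ under $\mu^\pm$ for some $m>m_0$.

*Proof.* In the uniform setting, take the plus and minus states of the Ising model on $Q$ at inverse temperature $\beta$. By the random-cluster comparison [6], $m$ is at least the probability that $y$ lies in an infinite cluster of bond percolation with parameter $\tanh\beta$. Site percolation implies bond percolation with the same parameter, so for some parameter below one an infinite cluster exists almost surely. It meets a big ball around $y$ with probability close to one. Hence $m\to1$ as $\beta\to\infty$.

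In the general setting, take a ray $y=v_1,v_2,\dots$ in $Q$. Let $\xi_k=\pm1$ be independent, where the probabilities $\delta_k$ of $\xi_k=-1$ are positive and have a small sum. For $\sigma=\pm1$, define $\mu^\sigma$ by
$$s_{v_n}=\sigma\prod_{k\ge n}\xi_k, \tag{2}$$
the other spins being independent and uniform. Flipping $s_{v_n}$ changes only $\xi_{n-1}$ and $\xi_n$. So its conditional law depends on its neighbours on the ray and not on $\sigma$. Here $m=\prod_k(1-2\delta_k)$. □

**Lemma 4.** Let $Q$ be a large subset of a component $C$ of $G$. Let $Q'$ be either a large subset of $C\setminus Q$ or a single parent of $C$. Then some $P\in\mathcal F(G)$ violates $Q\perp Q'\mid S$ for every $S$ disjoint from $Q\cup Q'$.

*Proof.* Replace each large set by one of its large pieces. In the first case, toss a fair coin $\sigma$ and, given $\sigma$, let $Q$ and $Q'$ independently have the laws $\mu^\sigma$ of Lemma 3. In the second case, let $\sigma$ be the uniform spin of the parent and give $Q$ the law $\mu^\sigma$. All other spins are independent and uniform.

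A mixture of laws with the same single-node conditional probabilities again has these conditional probabilities. So (F1) and (F2) hold for $C$. For any other component $C'$, the spins in $C'$ are uniform, mutually independent and independent of $\mathrm{nd}(C')$. Finally, $X_Q$ and $X_{Q'}$ are correlated, and $X_S$ is independent of the pair. □

## 3. INDEPENDENCES IMPLIED BY FACTORISATION

The next lemma is our basic tool for deriving independence statements.

**Lemma 5.** Let $P\in\mathcal F(G)$ and let $T^0\subseteq T$ be ancestral sets. Let $T$ be partitioned into $T_1,S,T_2$, with no edge between $T_1$ and $T_2$. Suppose that

- (i) $T\setminus T^0$ contains no regress,
- (ii) $T_1\cap T^0\perp T_2\cap T^0\mid S\cap T^0$,
- (iii) for every component $C\subseteq T\setminus T^0$ there is $j\in\{1,2\}$ such that $\mathrm{pa}(C)\cap T_j=\emptyset$ and $C\cap T_j$ is small.

Then $T_1\perp T_2\mid S$.

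*Proof.* For $W\subseteq T$, write $W_1,W_S,W_2$ for its intersections with the three parts, and denote unions by juxtaposition. Call an ancestral set $W$ with $T^0\subseteq W\subseteq T$ *good* if $W_1\perp W_2\mid W_S$. As $N$ is countable, the limit rule shows that the union of a chain of good sets is good. By (ii) and Zorn's lemma, there is a maximal good set $W$.

Suppose $W\ne T$. By (i), some component $C\subseteq T\setminus W$ has $\mathrm{pa}(C)\subseteq W$, and clearly $W\subseteq\mathrm{nd}(C)$. Let $j=2$ in (iii), the other case being symmetric. Then (F1) gives $C_1C_S\perp W_2\mid W_1W_S$. By contraction and weak union,
$$W_1C_1\perp W_2\mid W_SC_S .$$
Since $\mathrm{bd}(C_2)\subseteq W_SC_S$, Lemma 2 gives $C_2\perp W_1C_1W_2\mid W_SC_S$. The last two statements imply $W_1C_1\perp W_2C_2\mid W_SC_S$. Thus $W\cup C$ is good, a contradiction. □

**Definition 2.** Let $\langle A,B|S\rangle$ be a disjoint triplet and $T=\mathrm{an}(A\cup B\cup S)$. For a component $C\subseteq T$, let $Z_C$ be the union of $\mathrm{pa}(C)$ and all large pieces of $C\setminus S$. The *extended moral graph* is obtained from the underlying graph of $G_T$ by making every $Z_C$ complete.

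**Theorem 6.** Let $G$ be a locally finite well-founded chain graph, in either setting, and let $A,B,S$ be disjoint sets, finite or not. Then $A\perp B\mid S$ holds for all $P\in\mathcal F(G)$ iff $S$ separates $A$ from $B$ in the extended moral graph.

*Proof.* Assume the separation. Let $T_1$ consist of the nodes reachable from $A$ in the extended moral graph without meeting $S$, and put $T_2=T\setminus(T_1\cup S)$. Each $Z_C$ misses one of the sets $T_j$, and then $C\cap T_j$ is a union of small pieces of $C\setminus S$. So Lemma 5 applies with $T^0=\emptyset$. The converse is proved in the Appendix (Section A1). □

For finite graphs, factorisation implies the global Markov property [17, Proposition 14]. We can now say exactly when this survives in the well-founded case.

**Corollary 7.** Let $G$ be well-founded. All measures in $\mathcal F(G)$ are Markovian iff no large component has a parent or contains two disjoint large sets with no edge between them.

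*Proof.* Under this condition, the edges added to the moral graph join nodes of one piece of some $C\setminus S$, so they do not affect separation.

Conversely, let $Q,Q'\subseteq C$ be two such sets. Alternatively, let $Q'$ be a parent of a large component $C$ and let $Q$ consist of the nodes of $C$ not adjacent to it. With $S=\mathrm{an}(C)\setminus(Q\cup Q')$, the triplet $\langle Q,Q'|S\rangle$ is represented. By Lemma 4, some $P\in\mathcal F(G)$ violates it. □

## 4. THE TREE OF COMPONENTS

**Lemma 8.** For LWF equivalent chain graphs $G$ and $H$, there is a chain graph $J$, LWF equivalent to them, with $J\ge G$ and $J\ge H$.

*Proof.* Let finite sets $\Lambda_n$ increase to $N$, and let $J_n$ be the largest graph LWF equivalent to $G_{\Lambda_n}$ and $H_{\Lambda_n}$. Along a subsequence, the type of every edge stabilises. The limit has the required properties, since each of them concerns finite induced subgraphs only. □

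The graph $J$ need not be tame, and we never use its model. Its components will be called *regions*. A region $D$ is a union of components of $G$. An edge between different regions is the same arrow in $J$, $G$ and $H$. Hence a descending path that leaves a region never returns to it.

A component $C\subseteq D$ of $G$ is *inner* if it has a parent in $D$, and a *root* otherwise. We put $C^\downarrow=\mathrm{ds}_G(C)\cap D$. The same notions apply to $H$, whose components will be denoted by $E$.

**Lemma 9.** Let $D$ be a region and $C\subseteq D$ a component of $G$.

(a) Every node of $\mathrm{pa}_G(C)\cap D$ is adjacent to all other nodes of $\mathrm{pa}_G(C)$. So an inner component has finitely many parents, at most $\Delta+1$ in the uniform setting.

(b) The components in $D$ form a tree in which every inner component has one *father*, from which it receives an arrow, and a root has none. Every $a\in\mathrm{pa}_G(C)\cap D$ lies in one of the successive fathers of $C$, and is a parent of all those met before it.

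(c) The set $C^\downarrow$ is the union of the subtree starting at $C$. A node outside $C^\downarrow$ belongs to $\mathrm{pa}_G(C)$ if it is a parent of a node in $C^\downarrow$, or if it lies in $D$ and is adjacent to $C^\downarrow$. The subtrees of different sons of $C$ are not adjacent, and $D\setminus C^\downarrow$ has at most one piece.

(d) If $D$ has a root $R$, then $R^\downarrow=D$, $\mathrm{pa}_G(R)=\mathrm{pa}_J(D)$ and $\mathrm{nd}_G(R)=\mathrm{nd}_J(D)$. Otherwise $\mathrm{pa}_J(D)=\emptyset$, and every finite subset of $D$ lies in some $C^\downarrow$.

*Proof.* Two non-adjacent parents of $C$ are the ends of a complex, given by a shortest path between them through $C$ (cf. [17, Fact 1]). This is also a complex in $J$, so neither parent lies in $D$. This proves (a).

Let $C$ be inner. By (a), the components meeting $\mathrm{pa}_G(C)\cap D$ are linearly ordered by arrows. Define the father $C^+$ to be the last one, and fix $b\in\mathrm{pa}_G(C)\cap C^+$. Any $a\in\mathrm{pa}_G(C)\setminus C^+$ is adjacent to $b$. Moreover, $a\to b$: for $a\in D$ by the choice of $C^+$, and for $a\notin D$ because the region of $a$ precedes $D$. Thus
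$$\mathrm{pa}_G(C)\subseteq C^+\cup\mathrm{pa}_G(C^+).$$

Iterate this inclusion. A parent $a$ of $C$ either lies in one of the successive fathers or is a parent of all of them. In the latter case, local finiteness forces the sequence of fathers to end in a root, and then $a\notin D$. So every arrow inside $D$ leads to a component from one of its successive fathers. Since $D$ is one piece, the father relation defines a tree. This gives (b) and (c).

It also gives (d), except for the equality of non-descendants. For this, note that a region with a parent has a root. So all its nodes are descendants in $G$ of each of its parents. It follows that $\mathrm{ds}_J(D)=\mathrm{ds}_G(R)$. □

**Lemma 10.** If $P\in\mathcal F(G)$, then $C^\downarrow\perp\mathrm{nd}_G(C)\mid\mathrm{pa}_G(C)$ for every component $C$.

*Proof.* By Lemma 9(b), $C^\downarrow$ contains no regress. Apply Lemma 5 with $T^0=\mathrm{nd}_G(C)$, $T=T^0\cup C^\downarrow$, $T_1=C^\downarrow$, $S=\mathrm{pa}_G(C)$ and $j=2$. □

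## 5. CHARACTERISATION OF FACTORISATION EQUIVALENCE

**Definition 3.** In the uniform setting, a component is *significant* if it percolates. In the general setting, it is *significant* if it is infinite and has a parent or more than one end. The latter means that removing some finite set leaves two infinite pieces.

Two regresses are *apart* if they have tails that are disjoint and not joined by an edge. A regress of $G$ is *significant* if it is chordless and apart from some other regress of $G$.

The basic step is to describe the inclusion of models.

**Proposition 11.** Let $G$ and $H$ be tame and LWF equivalent. Then $\mathcal F(G)\subseteq\mathcal F(H)$ iff

- (I1) for every significant component $C$ of $G$ there is a component $E$ of $H$ such that
$$C\setminus E\ \text{ is small},\qquad \mathrm{pa}_G(C)\subseteq\mathrm{pa}_H(E), \tag{3}$$
- (I2) in the general setting only, every significant regress of $G$ is a regress of $H$.

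If the inclusion holds, then $E$ in (I1) can be chosen with $C\cap E$ large. Moreover, (3) then holds for all components $C$ of $G$ and $E$ of $H$ with $C\cap E$ large.

The proof is given in the Appendix (Sections A2 and A3).

**Theorem 12.** Let $G$ and $H$ be locally finite tame chain graphs over a countable set, with finite non-trivial sample spaces. In either setting of Section 2.3, they are factorisation equivalent iff the following conditions hold.

1. They have the same underlying graph and the same complexes.
2. For every significant component $C$ of either graph, the other graph has a component $E$ with the same parents such that $C\setminus E$ and $E\setminus C$ are small.
3. In the general setting only, every significant regress of either graph is a regress of the other.

*Proof.* *Sufficiency* follows from Proposition 11, used in both directions.

For *necessity*, let $\Lambda$ be finite and let $P_\Lambda$ be a strictly positive law of $X_\Lambda$. Extend it to $P$ by independent uniform variables. We claim that $P\in\mathcal F(G)$ iff $P_\Lambda$ is Markovian with respect to $G_\Lambda$.

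If $P\in\mathcal F(G)$, then (1) gives the third condition of Theorem 1(a), the blocks being the traces of components on $\Lambda$. Conversely, the trace of $C\cup\mathrm{nd}(C)$ is ancestral in $G_\Lambda$. In its moral graph, a node $v\in C\cap\Lambda$ is adjacent only to $\mathrm{bd}(v)\cap\Lambda$. So the traces of (F1) and (F2) are represented in $G_\Lambda$, which proves the claim.

The claim and Theorem 1(b) show that $G_\Lambda$ and $H_\Lambda$ are LWF equivalent for all finite $\Lambda$. This is condition 1. Now Proposition 11 gives condition 3. For a significant $C$, it also gives $E$ with $C\cap E$ large. Its last sentence, applied to both inclusions, yields condition 2. □

**Example 1.** In the example from the Introduction, the lattice is a significant component with the parent $a$ in the second graph. By Proposition 11, the model with the line is strictly contained in the model with the arrow.

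Now take a sequence of copies of $\mathbb Z^2$ and join the origins of consecutive copies, each time by a line or by a forward arrow. None of these graphs has a complex. By Theorem 12, their models are pairwise distinct. So one LWF equivalence class may break into a continuum of models.

**Example 2.** The graph $\dots\to x_{-1}\to x_0\to x_1\to\cdots$ is factorisation equivalent to its reversal in both settings, as no two of its regresses are apart. For two disjoint copies of it, this remains true in the uniform setting. It fails in the general setting, where the two chains may be dependent through their remote past but, under the same graph, not merely through their remote future.

**Example 3.** Tameness cannot be omitted from Theorem 12, even for acyclic directed graphs. Let $Y$ be a tree directed towards its root in which every node has three parents. Let $Y'$ be a copy directed away from its root $a$, and draw an arrow from each node of $Y'$ to its twin in $Y$. Add a node $b$, with $b\to a$ in $G$ and $a\to b$ in $H$. These graphs satisfy the conditions of the theorem.

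Let each spin in $Y$ be the majority of its three parents in $Y$, flipped with probability $1/10$. The equation $m=\frac25(3m-m^3)$ has the solutions $\pm1/\sqrt2$. Hence there are two such laws $\mu^\pm$, under which the spins of each level are independent with these means. Give $Y$ the law $\mu^{s_b}$ and make all other spins independent and uniform. This measure belongs to $\mathcal F(G)$, because $\mathrm{nd}_G(b)=\emptyset$. It violates $b\perp Y\mid a$, which $H$ requires.

## 6. CONSEQUENCES

### 6.1. Bayesian networks and Markov fields

**Corollary 13.** In the uniform setting, two tame chain graphs without percolating components are factorisation equivalent iff they are LWF equivalent. In particular, the criterion of Verma and Pearl holds in this setting for all tame acyclic directed graphs.

This does not follow from the finite theory by way of the global Markov property, which fails for these graphs. Two disjoint copies of the tree $Y$ from Example 3 may share a random phase.

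**Corollary 14.** A connected undirected graph $F$ is factorisation equivalent to a tame acyclic directed graph iff it is triangulated and

- in the uniform setting, it does not percolate;
- in the general setting, it has at most one end.

*Proof.* An equivalent directed graph has no immoralities, so $F$ has no chordless cycle of length at least four. By condition 2 of Theorem 12, $N$ is not a significant component of $F$.

Conversely, fix a node $r$. Each finite induced subgraph containing $r$ has an acyclic orientation without immoralities in which $r$ has no parent [17, Fact 3]. By compactness, so does $F$. Lemma 9 with $J=F$ shows that every node then has finitely many ancestors. So there is no regress, and Theorem 12 applies. □

The percolation condition is explicit in important cases. A tree percolates iff its branching number exceeds one [11]. A connected quasi-transitive graph percolates iff its growth is superlinear [3].

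### 6.2. Feasible merging

Let $U$ and $L$ be components with an arrow from $U$ to $L$. *Merging* them replaces all such arrows with lines. It is *feasible* [17] if $\mathrm{pa}(L)\cap U$ is complete and $\mathrm{pa}(L)\setminus U\subseteq\mathrm{pa}(b)$ for every $b\in\mathrm{pa}(L)\cap U$. For finite graphs, this operation never changes the model [17, Proposition 15].

**Corollary 15.** Let $H$ be obtained from a tame chain graph $G$ by feasible merging of $U$ and $L$. Then $\mathcal F(G)=\mathcal F(H)$ iff $L$ is small, that is, non-percolating in the uniform setting and finite in the general one.

*Proof.* Apply [17, Lemma 5] to the finite induced subgraphs in which $U$ and $L$ have connected traces joined by an arrow. It shows that $H$ is a chain graph LWF equivalent to $G$. The set $\mathrm{pa}_G(L)$ is finite, so only finitely many edges change. Every regress of $H$ therefore has a tail that is a regress of $G$. As $\mathrm{ds}_H(a)\subseteq\mathrm{ds}_G(a)\cup\mathrm{ds}_G(U)$, the graph $H$ is tame. Condition 3 of Theorem 12 holds by Fact 1(i) in the Appendix.

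The merged component has the parents $\mathrm{pa}_G(U)$. If $L$ is small, it matches $U$ in the sense of condition 2. If $L$ is large, then $L$ is significant and only $U\cup L$ could match it. But $L$ has a parent in $U$, so their parents differ. □

**Remark.** Two tools of the finite theory are lost. First, a factorisation equivalence class need not have a largest graph. The orientations of the 3-regular tree away from its various nodes all define the same model. The only graph larger than all of them is the undirected tree, whose model is different by Corollary 14. Second, finitely many feasible mergings and splittings need not connect two equivalent graphs. Each operation changes finitely many edges, whereas the reversal in Example 2 changes all of them.

## CONCLUSIONS

For strictly positive measures on locally finite tame chain graphs, we have characterised factorisation equivalence in graphical terms. Beyond the complexes, the model records which components can carry several phases and which parents may select among them. For bounded degree and uniformly positive measures, percolation decides where this happens. Without uniformity, the model also records separate infinite pasts.

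We have not treated structural zeros or graphs that are not tame, and Theorem 6 does not cover infinite pasts. We also do not know whether every percolating graph of bounded degree contains two disjoint percolating sets with no edge between them. If so, the condition in Corollary 7 would say, in the uniform setting, simply that no component percolates.

## APPENDIX: THE PROOFS

### A1. End of the proof of Theorem 6

Suppose that a path from $A$ to $B$ in the extended moral graph avoids $S$. We construct $P\in\mathcal F(G)$ violating $A\perp B\mid S$.

**I. The choice of a path.**

Call an edge *new* if it is not in the ordinary moral graph, and take such a path with the fewest new edges. As $Z_C$ is complete, each component $C$ supplies at most one of them. By minimality, this edge joins either

- two different large pieces of $C\setminus S$, or
- a large piece of $C\setminus S$ and a parent $a$ of $C$ that is not adjacent to this piece.

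Call these pieces *used*.

**II. A finite graph.**

Choose a finite set $\Lambda\subseteq T$ containing the path such that

- the ordinary edges of the path are in the moral graph of $G_\Lambda$,
- every node of $\Lambda$ is an ancestor in $G_\Lambda$ of a node in $A\cup B\cup S$,
- $Q\cap\Lambda$ is connected for every used piece $Q$.

This is achieved by adding finitely many paths, in the stated order.

For each used $Q$, choose a large piece $Q^\circ$ of $Q\setminus\Lambda$ and adjacent nodes $w_Q\in Q\cap\Lambda$ and $y_Q\in Q^\circ$. For every $C$ that supplies a new edge, add to $G_\Lambda$ a node $\omega_C$. Join it by lines to $w_Q$ for the used pieces $Q\subseteq C$. In the second case of Step I, also add the arrow $a\to\omega_C$.

The result is a finite chain graph $G'$. Each $\omega_C$ has no children, and it is adjacent to exactly two nodes, which are not adjacent to each other. Routing the new edges through the nodes $\omega_C$ shows that $\langle A\cap\Lambda,B\cap\Lambda|S\cap\Lambda\rangle$ is not represented in $G'$. By Theorem 1(c), this triplet is violated by a strictly positive Markovian law $P'$ of spins on $G'$.

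**III. Replacing $\omega_C$ with a phase.**

Denote the spin at $\omega_C$ by $\sigma$. By Theorem 1(a), the conditional density of $(C\cap\Lambda)\cup\{\omega_C\}$ given its parents has the form
$$f\cdot g\cdot\prod_{Q}(1+\theta_Q\,\sigma s_{w_Q}),\qquad|\theta_Q|<1 .$$
The product runs over the used pieces in $C$. The factor $g$ depends only on $\sigma$ and the parents. The factor $f$ does not involve $\sigma$, and is a product of positive factors on complete sets of the closure graph for $C$.

By Lemma 3, there are laws $\mu_Q^\pm$ on $Q^\circ$ under which $s_{y_Q}$ has mean $\pm m_Q$, with $m_Q>|\theta_Q|$. Define the law of the spins in $C$, given the parents, as
$$\sum_{\sigma=\pm1} f\cdot g\cdot\prod_Q\Big[\Big(1+\frac{\theta_Q}{m_Q}\,s_{w_Q}s_{y_Q}\Big)\,\mu_Q^\sigma(ds_{Q^\circ})\Big].$$
For the other components, use the conditional densities of $P'$ on $\Lambda$. All remaining spins are independent and uniform.

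The two summands have the same single-node conditional probabilities, and these depend only on boundaries in $G$. So the resulting measure $P$ lies in $\mathcal F(G)$. Integrating out the sets $Q^\circ$ shows that $P$ and $P'$ have the same marginal on $\Lambda$. The spins in $S\setminus\Lambda$ are independent of all others, because $S$ misses every $Q^\circ$. Hence $P$ violates $A\perp B\mid S$. □

### A2. Proof of Proposition 11: necessity

Fix $J$ as in Lemma 8. The following fact also holds with $G$ and $H$ interchanged.

**Fact 1.**

(i) A chordless regress of $G$ is a regress of $H$ if infinitely many of its edges are arrows $v_{n+1}\to v_n$ in $H$. This is the case if it meets infinitely many regions.

(ii) If a regress of $G$ lies in a region $D$, then $D$ has no root in $G$, and the regress has finitely many nodes in each $C^\downarrow$.

(iii) A chordless ray in $D$ with finitely many nodes in each $C^\downarrow$ is a regress of $G$. Every region without a root in $G$ contains such a ray.

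*Proof.* (i) If some edge were $v_m\to v_{m+1}$ in $H$, the ray would contain a complex of $H$ that is not a complex of $G$.

(ii) By Lemma 9(b), the regress passes through infinitely many successive fathers of its first component.

(iii) Suppose $v_m\to v_{m+1}\in C$. The first later node outside $C^\downarrow$ lies in $\mathrm{pa}_G(C)$. By Lemma 9(a) it is adjacent to $v_m$, which gives a chord. So there is no such arrow, and since the ray leaves every component, it is a regress. To obtain such a ray, take any ray through successive fathers and shorten it by always jumping to its last node adjacent to the current one. □

Assume $\mathcal F(G)\subseteq\mathcal F(H)$. Let $C$ be a large component of $G$ in a region $D$. The letter $E$ denotes components of $H$ in $D$.

**I. The sets $C\cap E^\downarrow$ and $C\setminus E^\downarrow$ are not both large.**

We may assume that $E$ is inner, so that $K=\mathrm{pa}_H(E)$ is finite. By Lemma 10, every measure in $\mathcal F(H)$ satisfies $C\cap E^\downarrow\perp C\setminus(E^\downarrow\cup K)\mid K$. If both sets were large, this would contradict Lemma 4.

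**II. If $C\cap E$ is large, then (3) holds.**

By Step I, $C\setminus E^\downarrow$ is small, and so is $C\cap E'^{\downarrow}$ for every son $E'$ of $E$. Remove the finite set $\mathrm{pa}_H(E)\cap D$ from $C\setminus E$. By Lemma 9(c), every remaining piece lies in one of these small sets. Hence $C\setminus E$ is small.

Suppose that $a\in\mathrm{pa}_G(C)\setminus\mathrm{pa}_H(E)$. Put $K=\mathrm{pa}_H(E)$ if $a\in\mathrm{nd}_H(E)$, and $K=\mathrm{bd}_H(a)$ otherwise. By (F1) or (1), respectively, every measure in $\mathcal F(H)$ satisfies $a\perp (C\cap E)\setminus K\mid K$. The set $(C\cap E)\setminus K$ is large, which contradicts Lemma 4.

**III. If $C$ is significant, then $C\cap E$ is large for some $E$.**

Call $E$ *heavy* if $C\cap E^\downarrow$ is large. In the uniform setting, "ray" in this step means an open ray, and statements about rays hold almost surely for each $p<1$.

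Suppose first that some heavy $E$ has no heavy son. A ray in $C\cap E^\downarrow$ cannot end in the subtree of a son, so it visits $E$ infinitely often. Each excursion from $E$ stays in the subtree of one son $E'$. It starts and ends in $\mathrm{pa}_H(E')\cap E$, whose nodes are mutually adjacent. Deleting the excursions leaves a ray in $C\cap E$, so this set is large.

Otherwise, there are two possibilities.

- No component is heavy. Then $D$ has no root in $H$. Let $E_1,E_2,\dots$ be successive fathers and put $V_n=E_n^\downarrow$.
- There is an infinite sequence $E_1,E_2,\dots$ of heavy inner components, each a son of the previous one. Put $V_n=D\setminus E_n^\downarrow$.

In both cases the sets $V_n$ increase to $D$ and $C\cap V_n$ is small. Every edge between $V_n$ and $D\setminus V_n$ has an end in $K_n=\mathrm{pa}_H(E_n)$. Hence every ray in $C$ meets $K_n$ for all sufficiently big $n$. By local finiteness, each node lies in only finitely many $K_n$.

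In the uniform setting, infinitely many $K_n$ are pairwise disjoint, and $|K_n|\le\Delta+1$. Almost surely, infinitely many of them have no open node. So $C$ does not percolate, a contradiction.

In the general setting, the nodes of $K_n\cap D$ are mutually adjacent. Thus any two rays in $C$ meet or are joined by an edge, and $C$ has only one end. Suppose that $C$ has a parent $a$. Choose $n$ such that $a\notin K_n\cup(D\setminus V_n)$. By Lemma 10, every measure in $\mathcal F(H)$ makes $a$ independent of the large set $C\setminus(V_n\cup K_n)$ given $K_n$. This contradicts Lemma 4. So $C$ is not significant, again a contradiction.

**IV. Condition (I2) holds in the general setting.**

Suppose that a chordless regress $\rho$ of $G$ is apart from a regress $\rho'$ of $G$ and is not a regress of $H$. By Fact 1(i), a tail of $\rho$ lies in a region $D$, and no tail is a regress of $H$. By Fact 1(ii), $D$ has no root in $G$, so $\mathrm{pa}_J(D)=\emptyset$. By Fact 1(iii) for $H$, infinitely many nodes of $\rho$ lie in some $E^\downarrow$. As $K=\mathrm{pa}_H(E)$ is finite, a tail of $\rho$ lies in $E^\downarrow$.

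We claim that a tail of $\rho'$ lies in $\mathrm{nd}_H(E)$. No tail of $\rho'$ lies in $D$. Otherwise both regresses would meet $\mathrm{pa}_G(C_n)$ for all sufficiently high successive fathers $C_n$, and by Lemma 9(a) they would not be apart. If a tail lies in another region, then that region has no parents and the claim holds.

In the remaining case, $\rho'$ runs through regions $D_1,D_2,\dots$ different from $D$, where $D_{k+1}$ contains a parent of $D_k$. If $D_k$ meets $\mathrm{ds}_H(E)$, then $D_1\cup\dots\cup D_k\subseteq\mathrm{ds}_H(E)$ by Lemma 9(d). By the same lemma, the union of all $D_k$ contains a regress of $H$. Since $H$ is tame, only finitely many $D_k$ meet $\mathrm{ds}_H(E)$. This proves the claim.

Replace $\rho$ and $\rho'$ by such tails, disjoint from $K$. Toss a fair coin $\sigma$ and define the spins on both by (2), using independent sequences $\xi$. Make all other spins independent and uniform.

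A component of $G$ meets each regress in a finite segment, possibly empty. Given the non-descendants of the component, the spins on this segment form a Markov chain along edges of $G$, started at a parent. So the measure belongs to $\mathcal F(G)$. Both $X_\rho$ and $X_{\rho'}$ determine $\sigma$, which is independent of $X_K$. This contradicts Lemma 10 for $H$. □

### A3. Proof of Proposition 11: sufficiency

Assume (I1) and (I2), and let $P\in\mathcal F(G)$.

**I. Let $D$ be a region without a root in $G$. Then either $D\perp\mathrm{nd}_J(D)\mid\emptyset$, or $D$ has no root in $H$ and every $E^\downarrow\subseteq D$ lies in some $C^\downarrow$.**

Put $Z=\mathrm{nd}_J(D)$. Consider first the uniform setting. Take any component $C_0\subseteq D$ of $G$. Among its successive fathers, choose $C_1,C_2,\dots$ so that $K_n=\mathrm{pa}_G(C_n)\subseteq C_{n+1}^\downarrow$. By Lemma 10,
$$P(x_{K_n}\mid x_{K_{n+1}},X_Z)=P(x_{K_n}\mid x_{K_{n+1}})\ge\varepsilon^{2\Delta+2}.$$
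Each of these stochastic matrices contracts total variation distance by the factor $1-\varepsilon^{2\Delta+2}$. Hence the law of $X_{K_0}$ given $X_Z$ equals its unconditional law. By Lemma 10 again, $C_0^\downarrow$ is independent of $Z$. The limit rule gives the first alternative.

Now consider the general setting. If $Z$ contains no regress of $G$, then Lemma 5 with $T^0=T_1=D$, $T_2=Z$ and $S=\emptyset$ gives the first alternative. Otherwise, take a chordless regress $\rho$ of $G$ in $D$, by Fact 1(iii). There is no edge between $D$ and $Z$, so $\rho$ is significant. By (I2), it is a regress of $H$. By Fact 1(ii), $D$ has no root in $H$, and $\rho$ eventually leaves every $E^\downarrow$ and every $C^\downarrow$.

Given $E$, choose $C$ with $\mathrm{pa}_H(E)\subseteq C^\downarrow$. The set $D\setminus C^\downarrow$ is one piece, avoids $\mathrm{pa}_H(E)$ and contains nodes of $\rho$ outside $E^\downarrow$. So it is disjoint from $E^\downarrow$, which gives the second alternative.

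For the rest of the proof, fix a component $E$ of $H$ in a region $D$. We verify (F1) and (F2) for $E$.

**II. If $E$ is a root, then (F1) holds for it.**

By Lemma 9(d), it suffices to show $D\perp\mathrm{nd}_J(D)\mid\mathrm{pa}_J(D)$. This follows from Lemma 10 if $D$ has a root in $G$, and from Step I if it has none.

**III. Reduction of the other conditions to one statement.**

Let $T$ be the union of $D$ and all regions meeting $\mathrm{nd}_H(E)$. By Lemma 9(d), the parents of all these regions lie in $\mathrm{nd}_H(E)$. Thus $T$ is ancestral in $J$, and hence in $G$. Moreover, no node of $E^\downarrow$ has a child in $T\setminus D$. Consider sets $L^\circ\subseteq L$ and $K$ of one of the following two kinds.

- $E$ is inner, $L=L^\circ=E^\downarrow$ and $K=\mathrm{pa}_H(E)$.
- For some $v\in E$, the set $L^\circ$ is the union of $E'^\downarrow$ over the sons $E'$ of $E$ with $v\in\mathrm{pa}_H(E')$, while $L=L^\circ\cup\{v\}$ and $K=\mathrm{bd}_H(v)$.

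In both cases, $K$ is finite and $L^\circ$ is a union of components of $H$. By Lemma 9(b), every node of $D$ that is a child in $H$ of a node in $L$ lies in $L^\circ$.

Also, every node of $T\setminus L$ adjacent to $L$ lies in $K$. For the first kind, this is Lemma 9(c). For the second, note that the other parents of such a son $E'$ lie in $E\cup\mathrm{pa}_H(E)$ and are adjacent to $v$, so they belong to $\mathrm{bd}_H(v)$.

It suffices to prove
$$L\perp T\setminus(L\cup K)\mid K. \tag{4}$$
Indeed, the first kind gives (F1) for an inner $E$, and the second gives (F2). We apply Lemma 5 to the graph $G$, with $T_1=L$ and $S=K$.

**IV. Condition (iii) of Lemma 5 holds.**

A component of $G$ in $T\setminus D$ has neither a node nor a parent in $L$, so $j=1$ works. Let $C\subseteq D$. If $\mathrm{pa}_G(C)$ meets $L$, then it lies in $L\cup K$, by Lemma 9(a). So it misses $T_1$ or $T_2$, which settles the case of a small $C$.

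If $C$ is large but not significant, then we are in the general setting. Here $C$ has no parents and $C\setminus K$ has only one infinite piece. So one of the sets $C\cap T_j$ is small.

If $C$ is significant, let $E^*$ be the component of $H$ given by (I1). It meets $C$, so it lies in $D$. There are two cases.

- If $E^*\subseteq L^\circ$, then $\mathrm{pa}_G(C)\subseteq\mathrm{pa}_H(E^*)\subseteq L\cup K$, and $C\cap T_2\subseteq C\setminus E^*$ is small. So $j=2$ works.
- Otherwise $E^*$ misses $L^\circ$. Then it has no parent in $L$, and therefore neither has $C$. Apart from at most one node, $C\cap L$ lies in $C\setminus E^*$. So $j=1$ works.

**V. Conditions (i) and (ii) of Lemma 5 hold.**

We take $T^0=T\setminus\mathrm{ds}_G(C)$ for a suitable component $C\subseteq D$ of $G$. Then (i) holds because $G$ is tame. If $C$ can be chosen with $L\subseteq C^\downarrow$, then $T_1\cap T^0=\emptyset$ and (ii) is trivial.

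Otherwise $D$ has no root in $G$, and Step I gives $D\perp\mathrm{nd}_J(D)\mid\emptyset$. In this case $K\subseteq D$, and we choose $C$ with $K\subseteq C^\downarrow$. The set $T^0\cap D=D\setminus C^\downarrow$ is one piece, avoids $K$ and meets $L$. So it lies in $L$.

Moreover, $T^0\setminus D\subseteq\mathrm{nd}_J(D)$. If not, then by Lemma 9(d) some node of $T^0\setminus D$ is a descendant in $G$ of a node $u\in D$ that has a child in $T\setminus D$. As $T^0$ is ancestral, $u\in T^0\cap D\subseteq L$, which contradicts Step III.

Therefore $T_1\cap T^0\subseteq D$, $T_2\cap T^0\subseteq\mathrm{nd}_J(D)$ and $S\cap T^0=\emptyset$, so (ii) holds. This proves (4), and hence $P\in\mathcal F(H)$. □
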